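# Randomized Black-Box Newton Methods Need Ω(ε^{−1/2}) Linear Systems for Linear Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider methods for linear optimization that access the constraint matrix only by solving Newton systems. The scaling matrices and right-hand sides may be chosen adaptively and at random, the systems are solved exactly, and the iterates need not follow any central path. As in infeasible interior-point methods, a bound ξ on the entries of an optimal pair is known. We prove that every such method needs $\Omega(\varepsilon^{-1/2})$ systems to reduce the duality gap per variable to $\varepsilon\xi^2$ and the average sign violation to $\varepsilon\xi$, on some problem whose dimension is polynomial in $1/\varepsilon$. A large-update variant of Darvay's full-Newton step attains this order in every dimension. It also follows that $n^{\Omega(1)}$ systems are needed at accuracy $n^{-2}$, so no method of this kind has a polylogarithmic worst-case bound.

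**Key words:** *linear optimization, full-Newton step, infeasible interior-point method, randomized algorithm, lower bound*

**Mathematics Subject Classification:** *90C05, 90C51, 90C60*

## 1 Introduction

We study the linear optimization (LO) problem

$$(P)\qquad \min\{c^Tx: Ax=b,\ x\ge 0\}$$

and its dual

$$(D)\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$.

The cost of an interior-point method (IPM) is usually measured in Newton systems. The full-Newton step infeasible IPM of Roos [17] needs $O(n)$ systems per digit of accuracy. A self-dual embedding reduces this to $O(\sqrt n)$ [22], and weighted paths give $\sqrt m$ up to logarithmic factors [12]. Zhang, Bai, Xu and Jin [23] changed the target of Roos's feasibility step and used Darvay's direction [7] for centering. They ended by proposing large updates and adaptive updates as further improvements. This raises the question of how far any choice of direction, target and update can reduce the number of systems.

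Our approach comes from two observations.

1. The feasibility and centering steps of [23] solve the same type of system, with different right-hand sides. The same holds for the variants compared there. All these design choices can therefore be treated at once by regarding the Newton system as an oracle.
2. The lower bounds for IPMs in [2, 3, 8, 19] concern prescribed step rules, or iterates that stay near a central path. They do not cover a method that abandons the path, leaves the orthant or rescales at random.

We prove a lower bound for all methods that access $A$ only through Newton systems, with arbitrary positive definite scalings. To find an $\varepsilon$-solution in the averaged sense of Section 2.1, such a method needs $\Omega(\varepsilon^{-1/2})$ systems on some problem with $\varepsilon^{-O(1)}$ variables. This holds with randomization, exact answers and unlimited computation between systems. The order $\varepsilon^{-1/2}$ is optimal. The result counts linear systems; it does not bound the running time of algorithms that read all of $A$.

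Hiding a chain of directions is a classical device in oracle complexity [15, 21]. Lower bounds for matrix-vector products are given in [4, 16], and for packing and covering problems in [10]. Our chain is concealed by matching Gaussian moments, an idea used in [9], and resembles the staircase structure of [1]. Newton systems cause a further difficulty. A single solve is a global operation, and conditioning on its answer does not leave the unknown subspace uniformly distributed. We compute the resulting bias and bound it independently of the scalings.

Section 2 defines the model, gives the matching upper bound and collects some tools. Section 3 constructs the hard problems, and Section 4 analyzes them. The main result is Theorem 4.8. Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $e$ is the all-one vector. Products, quotients and roots of vectors are coordinatewise, and $x^-=\max(-x,0)$. The orthogonal projection onto $U$ is $\Pi_U$. We write $\det(W|U)$ for the determinant of the quadratic form $W$ in an orthonormal basis of $U$, and $\operatorname{vol}(P)=\det(P^TP)^{1/2}$. The density of $\mathcal N(0,\rho I)$ is $\varphi_\rho$.

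## 2 Preliminaries

### 2.1 Black-box Newton methods

As in [17, 23], we assume that some optimal pair satisfies

$$\|x^*+s^*\|_\infty\le\xi \tag{2.1}$$

for a known $\xi$. Since $s$ determines $y$, we work in the affine space

$$\mathcal F=\{(x,s): Ax=b,\ c-s\in\operatorname{range}A^T\}.$$

We call $(x,s)\in\mathcal F$ an *$\varepsilon$-solution* if

$$x^Ts\le\varepsilon n\xi^2,\qquad \|x^-\|_1+\|s^-\|_1\le\varepsilon n\xi .$$

Put $\Phi(x,s)=x^Ts^*+s^Tx^*$. On $\mathcal F$ we have $(x-x^*)^T(s-s^*)=0$, so $x^Ts=\Phi(x,s)$. The primal part of an $\varepsilon$-solution therefore satisfies

$$Ax=b,\qquad c^Tx-c^Tx^*\le 2\varepsilon n\xi^2,\qquad \|x^-\|_1\le\varepsilon n\xi. \tag{2.2}$$

An iterate of [23] with perturbation parameter $\nu\le1/2$ lies within distance $\nu\xi\sqrt{2n}$ of $\mathcal F$, and has $\Phi=O(\nu n\xi^2)$ by [23, Lemma 4.8]. Its projection onto $\mathcal F$ is thus an $O(\nu)$-solution.

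A *Newton system* is

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad W\Delta x+\Delta s=r, \tag{2.3}$$

where $W$ is symmetric positive definite and not necessarily diagonal.

A *black-box Newton method* is given $m,n,\xi,c$ and a vector $a$ with $Aa=b$. It repeatedly chooses $(W,r)$ and receives $(\Delta x,\Delta s)$. Its choices and output are arbitrary Borel functions of these data, the earlier answers and a random seed.

Feasibility steps reduce to (2.3) by a shift of the unknowns, because $b-Ax=A(a-x)$. In particular, for $d>0$, one system gives the pair $(x,s)\in\mathcal F$ with a prescribed value of $x/d+ds$.

### 2.2 A full-Newton step method with large updates

The following method shows that our lower bound has the right order. Its inner loop is Peaceman–Rachford splitting [14] for the centering equations; related iterations appear in [11, 13]. The first inner step is Darvay's step with target $\mu/4$ at a point with $x/s=d^2$. We scale the problem so that $\xi=1$.

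> **Input:** an accuracy $\varepsilon\in(0,1)$.
>
> Set $\mu:=1$ and $\bar x:=\bar s:=e$. Let $(x,s)$ be the projection of $(e,e)$ onto $\mathcal F$.
>
> **While** $24\mu>\varepsilon$:
>
> 1. Set $d:=(\bar x/\bar s)^{1/4}$, $k:=2/\sqrt\mu$ and $w^0:=0$.
> 2. For $i=1,\dots,k$, set $z^i:=\sqrt{(w^{i-1})^2+\mu e}$, find $(x^i,s^i)\in\mathcal F$ with $x^i/d+ds^i=z^i$, and set $w^i:=x^i/d-ds^i$.
> 3. Replace $(\bar x,\bar s)$ by the average of the pairs $\big(d(z^i+w^{i-1})/2,\ (z^i-w^{i-1})/(2d)\big)$.
> 4. Set $(x,s):=\frac18(x,s)+\frac7{8k}\sum_i(x^i,s^i)$ and $\mu:=\mu/4$.

**Lemma 2.1.** *Under (2.1), this method finds an $\varepsilon$-solution with at most $2+20\varepsilon^{-1/2}$ Newton systems.*

*Proof.* We show that every iteration preserves

$$\bar x\bar s\ge\mu e,\quad \Phi(\bar x,\bar s)\le2n\mu,\quad \Phi(x,s)\le3n\mu,\quad \|(x-\tfrac12\bar x)^-\|_1+\|(s-\tfrac12\bar s)^-\|_1\le24n\mu .$$

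These hold initially, since $\|x-e\|$ and $\|s-e\|$ are at most $\sqrt n$. A superscript $+$ denotes updated values.

Each pair in step 3 is positive with product $\mu e/4$. The Cauchy–Schwarz inequality gives the first invariant.

Let $w^*=x^*/d-ds^*$ and $z^*=x^*/d+ds^*$. We have $\sqrt\mu\,d^2\le\bar x$ and $\sqrt\mu\,d^{-2}\le\bar s$, so (2.1) yields $\|w^*\|^2\le\Phi(\bar x,\bar s)/\sqrt\mu\le2n\sqrt\mu$. By orthogonality, $\|w^i-w^*\|=\|z^i-z^*\|$. Moreover, $\|z^i-z^*\|^2-\|w^{i-1}-w^*\|^2$ equals $n\mu-4\Phi$, with $\Phi$ evaluated at the $i$-th pair of step 3. Summing gives

$$\|w^k-w^*\|^2=\|w^*\|^2+kn\mu-4k\,\Phi(\bar x^+,\bar s^+). \tag{2.4}$$

Hence $\Phi(\bar x^+,\bar s^+)\le n\mu/2$ and $\|w^k\|^2\le12n\sqrt\mu$.

By telescoping, the average of the pairs $(x^i,s^i)$ is $\big(\bar x^++dw^k/(2k),\ \bar s^+-w^k/(2kd)\big)$. By (2.4), its $\Phi$-value is $n\mu/4-\|w^k\|^2/(4k)$. This gives the third invariant.

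Finally,

$$x^+-\tfrac12\bar x^+\ \ge\ \tfrac18(x-\tfrac12\bar x)+\frac{\sqrt\mu\,d^2}{16}-\frac{d\,(w^k)^-}{2k}\ \ge\ \tfrac18(x-\tfrac12\bar x)-\frac{\sqrt\mu}4\big((w^k)^-\big)^2 .$$

The corresponding bound for $s^+$ uses the positive part of $w^k$. The total violation is at most $3n\mu+3n\mu=24n\mu^+$.

The values of $k$ double at each iteration, and the last is at most $2\sqrt{24/\varepsilon}$. The initial projection takes two systems. □

### 2.3 Tools from probability

Below, $c_1$ is an absolute constant. For subspaces $Y\subset U$, let $\operatorname{Unif}(Y,U)$ be the rotation-invariant law on the $N$-dimensional subspaces $L$ with $Y\subset L\subset U$.

**(T1)** *Hanson–Wright and Hoeffding inequalities* [20]. Let $\zeta$ have independent centered entries of subgaussian norm at most $B$. Fix a matrix $T$, a vector $f$ and $h\ge1$. Each of the bounds
$$|\zeta^TT\zeta-\mathbb E\zeta^TT\zeta|\le c_1hB^2\|T\|_F,\qquad |f^T\zeta|\le c_1hB\|f\|$$
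fails with probability at most $2e^{-h}$.

**(T2)** *Gaussian matrices and random subspaces* [20]. With probability at least $1-2e^{-h^2/2}$, the singular values of a $d\times k$ standard Gaussian matrix, $d\ge k$, lie within $\sqrt k+h$ of $\sqrt d$. For $L\sim\operatorname{Unif}(Y,U)$, a given entry of $\Pi_L$ deviates from its mean by more than $h$ with probability at most $c_1\exp(-h^2(\dim U-\dim Y)/c_1)$.

**(T3)** *Carbery–Wright inequality* [5]. If $f\ne0$ is a polynomial of degree $\Delta\ge1$ in standard Gaussian variables, then $\Pr\big(|f|\le\eta(\mathbb Ef^2)^{1/2}\big)\le c_1\Delta\eta^{1/\Delta}$.

**(T4)** *Change of inner product* [6]. On subspaces of fixed dimension in a $d$-dimensional space, the uniform law for the inner product $W$ has density proportional to $\det(W|L)^{-d/2}$ with respect to the usual uniform law.

**(T5)** *Blaschke–Petkantschin formula* [18, Section 7.2]. Let $\dim Y+k\le N<\dim U$, and let $d_UP$ be Lebesgue measure on $k$-tuples $P$ of vectors in $U$. Then
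$$d_UP\ \operatorname{Unif}(Y+\operatorname{span}P,U)(dL)=\text{const}\cdot\operatorname{vol}(\Pi_{Y^\perp}P)^{\dim U-N}\,d_LP\ \operatorname{Unif}(Y,U)(dL).$$

## 3 A New Family of Hard Problems

### 3.1 The hidden chain

Let $C$ be a large absolute integer, and let $K$ be a multiple of 3 that is large in terms of $C$. Put

$$n=K^C,\quad \theta=K^{-6},\quad N=\theta n,\quad \rho=K^{-4},\quad B=100K,\quad \kappa=\tfrac12\sqrt{1-\rho}.$$

Until Section 4.5, $n$ has this meaning, and the LO problem has $\bar n\le2n$ variables.

A quantity is *moderate* if it is at most $K^{O(1)}$, with an exponent independent of $C$. We write $f\lesssim g$ if $f$ is at most a moderate multiple of $g$. Only finitely many exponents occur, and $C$ is chosen after them. Thus moderate quantities are smaller than each fixed positive power of $n$ used below. The symbol $o(1)$ refers to $K\to\infty$. Note that $n^{O(K^2)}\le e^{K^3}$.

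Let $\alpha_1,\dots,\alpha_{K+1},\beta_1,\dots,\beta_K\in\mathbb R^n$ have independent entries, equal to $B$ with probability $1/(1+B^2)$ and to $-1/B$ otherwise. These entries have mean 0 and variance 1. Define

$$\phi_0=-\sqrt2\kappa e,\qquad \phi_l=\kappa(\alpha_l+\beta_l),\quad \psi_l=\kappa(\alpha_l-\beta_l)\quad(1\le l\le K),\qquad \psi_{K+1}=\sqrt2\kappa\alpha_{K+1}.$$

With independent standard Gaussian vectors $g_l$, set

$$u_l=\phi_l+\psi_{l+1},\qquad p_l=u_l+\sqrt\rho\,g_l\qquad(0\le l\le K).$$

We call $p_0,\dots,p_K$ the *links*. Let $H$ be the $n\times N$ matrix formed by the links and $N-K-1$ further independent standard Gaussian columns. Put $L=\operatorname{range}H$.

The rows of $H$ are independent and identically distributed, with second-moment matrix $I$. In particular, consecutive links are dependent but uncorrelated. By Chebyshev's inequality, the event

$$\mathcal G=\{|p_i^Tp_j-n\delta_{ij}|\le K^3\sqrt n\ \text{ for all }i,j\}$$

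has probability $1-O(K^{-2})$.

### 3.2 The LO problem

Let $n'=n/K^2$ and $\bar n=n+n'$. In $\mathbb R^n\times\mathbb R^{n'}$ define

$$\iota\chi=\Big(\frac{\chi}{2CB},\ \frac{2e^T\chi}{n}\,e\Big),\qquad a=\Big(\frac e{2CB},\ e\Big),\qquad c=(0,e).$$

Choose $A$ of full row rank with $\ker A=\iota L$, and put $b=Aa$. The public data do not depend on $L$.

The next lemma shows that a solution must be correlated with the last link.

**Lemma 3.1.** *With probability $1-o(1)$, this problem satisfies (2.1) with $\xi=1$ and has the following property. If $\varepsilon\le(30CB)^{-2}$ and $x=a+\iota\chi$ satisfies (2.2) in dimension $\bar n$, then $\chi\ne0$ and*
$$p_K^T\chi\ge K^{-2}\sqrt n\,\|\chi\| .$$

*Proof.* In a given coordinate, more than $C$ of the vectors $\alpha_l,\beta_l$ equal $B$ with probability at most $((2K+1)/B^2)^{C+1}\le K^{-C-1}$. We may assume that this happens in no coordinate.

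Consider

$$v=\sum_{l=0}^Kp_l=\kappa\Big(-\sqrt2e+2\sum_{l=1}^K\alpha_l+\sqrt2\alpha_{K+1}\Big)+\sqrt\rho\sum_{l=0}^K g_l .$$

With probability $1-o(1)$, we have $-e\le v\le(CB+1)e$ and $e^Tv\le-0.6n$. Put $\chi^*=-nv/(2e^Tv)$. The first block of $x^*=a+\iota\chi^*$ lies in $[0,1]^n$, and its second block is zero. So $(x^*,c)$ is an optimal pair satisfying (2.1), and the optimal value is 0.

Now let $x$ be as in the statement. By (2.2),

$$e^T\chi\le-n/4,\qquad \|(e+\chi)^-\|_1\le4CB\varepsilon n .$$

In particular $\|\chi\|_1\le3n$. Define

$$q=\sum_{l=1}^K(\beta_l+e/B),\qquad h=\sum_{l=1}^K\beta_l-\frac e{\sqrt2}=q-\Big(0.01+\frac1{\sqrt2}\Big)e .$$

Then $0\le q\le2CBe$, and $e^Tq\le0.02n$ with probability $1-o(1)$. Hence $q^T\chi\ge-0.02n-8C^2B^2\varepsilon n\ge-0.03n$, and

$$h^T\chi\ge n/8. \tag{3.1}$$

We next bound the coefficients of $\chi=Hz$. For a row $\omega$ of $H$ and a unit vector $z'$, the variable $\omega^Tz'$ has second moment 1 and fourth moment $O(B^2)$. So $\mathbb E|\omega^Tz'|=\Omega(1/K)$. The symmetrization and contraction inequalities [20] give

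$$\mathbb E\sup_{\|z'\|=1}\Big|\tfrac1n\|Hz'\|_1-\mathbb E|\omega^Tz'|\Big|\le4\sqrt\theta=4K^{-3}.$$

Thus, with probability $1-o(1)$, the bound $\|\chi\|_1\le3n$ implies $\|z\|=O(K)$. By $\mathcal G$ and (T2), also $\|\chi\|=O(K\sqrt n)$.

Direct calculation shows that $\mathbb E\,H^T(h-\kappa p_K)=0$ and $\mathbb E\|H^T(h-\kappa p_K)\|^2=O(K\theta n^2)$. This vector therefore has norm at most $n/K^2$ with probability $1-o(1)$. By (3.1), $\kappa p_K^T\chi\ge n/8-O(n/K)$, which proves the claim. □

## 4 Analysis of the New Family

Since $\iota$ is injective, a Newton system for our problem can be answered by one *query* to $L$. A query is a pair $(W,r)$ in dimension $n$, with $W$ positive definite. Its answer is

$$\chi=\operatorname*{argmin}_{x\in L}\,(x-r)^TW(x-r),\qquad \sigma=W(r-\chi)\in L^\perp .$$

Fix a deterministic strategy. For $t\le K/3$, let $X_t$ and $S_t$ be the spans of the first $t$ vectors $\chi$ and $\sigma$, respectively. Let $Y_l=\operatorname{span}(p_0,\dots,p_{l-1})$. We measure progress by the events

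$$\mathcal A_{t,l}(D)=\mathcal G\cap\{\|\Pi_{X_t+Y_l}\,p_i\|\le D\ \text{ for all }i\ge l\}.$$

Put $D_0=K^{11}$. We will show that one query can increase the bound $D_0$ only to a larger moderate value, if we give up one link. Giving up two more links restores the bound $D_0$.

In Sections 4.1–4.4 we fix $t$ and $l$, and use the following notation.

- The *revealed variables* are $\alpha_i,\beta_i$ for $i\le l$ and $g_i$ for $i<l$. They determine $Y=Y_l$ and $\phi_l$.
- The *history* $\tau$ consists of the revealed variables and the first $t$ queries and answers.
- We set $Z=X_t+Y$, $X=Z\cap Y^\perp$, $S=S_t$, $V=X+S$ and $E=(Z+S)^\perp$. Then $\mathbb R^n=Y\oplus X\oplus S\oplus E$ orthogonally, and $\dim V\le K$.
- $\mathbb P$ is the law from Section 3. The *reference law* $\mathbb Q$ is the same, except that $L\sim\operatorname{Unif}(Y,\mathbb R^n)$ independently of the unrevealed variables.

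### 4.1 The effect of the Newton systems

The subspaces consistent with $\tau$ are exactly those with $Z\subset L\subset S^\perp$. They are not equally likely.

**Lemma 4.1.** *Under $\mathbb Q$, the law of $L$ given $\tau$ has density*
$$J(L)=\mathrm{const}\cdot\prod_{i=1}^t\det(\tilde W_i|L)$$
*with respect to $\operatorname{Unif}(Z,S^\perp)$. Here $\tilde W_i$ is either the $i$-th query matrix or $I$, as determined by $\tau$.*

*Proof.* We use induction and consider one more query $(W,r)$. Minimizing over the $Z$-component turns it into an equivalent query $(W',r')$ to $L'=L\cap E$ inside $E$. The matrix $W'$ is a Schur complement, so $\det(W'|L')$ is a constant multiple of $\det(W|L)$. If $r'=0$, the answer is already known and the density does not change.

Otherwise let $d=\dim E$. Suppose first that $L'$ is uniform for the inner product $W'$. The answer $\chi'$ is then the orthogonal projection of $r'$ for that inner product, and almost surely $\chi'\ne0,r'$. By invariance under the $W'$-isometries fixing $r'$, the conditional law of $L'/\operatorname{span}\chi'$ is $W'$-uniform in the $(d-2)$-dimensional space

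$$\big(E\cap(W'(r'-\chi'))^\perp\big)/\operatorname{span}\chi' .$$

By (T4), its density is proportional to $\det(W'|L')^{-(d-2)/2}$.

Again by (T4), the actual law of $L'$ before the query has density proportional to $J\det(W'|L')^{d/2}$ with respect to the $W'$-uniform law. Multiplying the two densities gives $J\det(W'|L')$. □

The next lemma bounds this bias regardless of the condition numbers of the query matrices. Let $P$ have $k$ columns in $S^\perp$, where $0\le k\le K+1$ and $\Pi_EP$ has rank $k$. Put

$$\mathcal U_P=\operatorname{Unif}(Z+\operatorname{span}P,S^\perp),\qquad j(P)=\int J\,d\mathcal U_P .$$

Both depend on $P$ only through the span of $\Pi_EP$. For $k=0$ we have $j=1$.

**Lemma 4.2.** *The following hold.*

*(a) $\int J^2\,d\mathcal U_P\le e^{K^3}j(P)^2$.*

*(b) $j(P)\le e^{K^3}$.*

*(c) If $u$ is a fixed $n\times k$ matrix with $\|u\|_F\le n$ and $g$ is standard Gaussian, then $j(\Pi_E(u+\sqrt\rho g))\ge e^{-K^3}$ with probability at least $3/4$.*

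*Proof.* For a positive random variable $f$ and $q\ge1$, let $R_q(f)=(\mathbb Ef^q)^{1/q}/\exp(\mathbb E\log f)$. This ratio is at least 1 and is multiplicative over independent factors.

Let $G$ be a standard Gaussian matrix with $d\le n$ columns and at least $d$ rows, and let $W$ be positive definite. In an eigenbasis of $W$, the Cauchy–Binet formula gives $\det(G^TWG)=\sum_{\mathcal I}w_{\mathcal I}\det(G_{\mathcal I})^2$ with $w_{\mathcal I}>0$. Each squared minor is distributed as a product of independent chi-square variables with $1,\dots,d$ degrees of freedom. Apply Minkowski's inequality to the numerator of $R_q$ and concavity of the logarithm to its denominator. We obtain

$$R_q\big(\det(G^TWG)\big)\le\prod_{i=1}^de^{O(q/i)}=n^{O(q)} .$$

The factors $\det(W|\operatorname{range}G)$ and $\det(G^TG)$ of this determinant are independent. So the first factor obeys the same bound. By taking Schur complements, so does $\det(W|L)$ under $\mathcal U_P$. Hölder's inequality with $q=2t$ and Jensen's inequality now give (a).

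For (b) and (c) we may assume $tk\ge1$ and that the columns of $P$ lie in $E$. Let $W_i'$ be the Schur complement of $\tilde W_i$ on $E$. Generate $\mathcal U_P$ by adjoining standard Gaussian columns $G$ in $E$. Then

$$f(P):=j(P)\operatorname{vol}(P)^{2t}=\mathrm{const}\cdot\mathbb E_G\prod_i\det\big([P,G]^TW_i'[P,G]\big).$$

Indeed, $\operatorname{vol}([P,G])/\operatorname{vol}(P)$ is independent of the generated subspace, and its law does not depend on $P$. Thus $f$ is a nonnegative homogeneous polynomial of degree $\Delta=2tk=O(K^2)$. Let $f_*$ be the Frobenius norm of its symmetric coefficient tensor.

Evaluating at orthonormal $P$ gives $j\le n^{O(\Delta)}f_*$ everywhere. The top Hermite component gives $\mathbb Ef(\Pi_E(u+\sqrt\rho g))^2\ge\rho^\Delta f_*^2$. By (T3), therefore, $j(\Pi_E(u+\sqrt\rho g))\ge n^{-O(\Delta)}f_*$ with probability at least $3/4$. For $u=0$, the mean of this variable is 1. The two bounds then force $n^{-O(\Delta)}\le f_*\le n^{O(\Delta)}$, which proves (b) and (c). □

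Define
$$R=(\theta^{-1}-1)\Pi_X-\Pi_S .$$
Each of its two terms can have large entries, but these entries cancel.

**Corollary 4.3.** *Except with $\mathbb Q$-probability $\exp(-n^{0.3})$, all entries of $R$ have absolute value at most $n^{-0.3}$.*

*Proof.* Apply (T2) with $h=n^{-1/3}$. Except with probability $\exp(-\Omega(n^{1/3}))$, the matrix $\Pi_L$ is entrywise within $h$ of $\Pi_Y+\theta'\Pi_{Y^\perp}$. Now apply (T2) given $\tau$, using Lemma 4.2(a) with $k=0$ and the Cauchy–Schwarz inequality. With a similar exceptional probability, $\Pi_L$ is entrywise within $h$ of $\Pi_Z+\theta''\Pi_E$. Both $\theta'$ and $\theta''$ equal $\theta+O(K/n)$. The two approximations differ by $\theta R+O(K/n)$. □

### 4.2 The conditional law of the chain

Let $P=(p_l,\dots,p_{l+k-1})$, where $1\le k\le K+1-l$. Let $\mathbb P_k$ be the law under which $L\sim\operatorname{Unif}(Y+\operatorname{span}P,\mathbb R^n)$. The largest value of $k$ gives $\mathbb P$.

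For $u\in\mathbb R^n$, define the finite measure

$$\mathcal K_u(dp)=\frac{\varphi_\rho(p-u)}{\varphi_1(p)}\,\mathcal N(0,I+R)(dp),$$

and let $\Lambda(u)$ be its total mass. Completing squares gives three facts.

**(K1)** $\Lambda$ is the density of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,(1-\rho)I)$, where $\Sigma=(1-\rho)I+(1-\rho)^2R$. So $\log\Lambda$ is a quadratic polynomial in $\Pi_Vu$ with moderate coefficients.

**(K2)** Under $\mathcal K_u/\Lambda(u)$, we have $\Pi_Sp=0$, and $\Pi_{V^\perp}p$ is distributed as $\Pi_{V^\perp}(u+\sqrt\rho g)$. The component $\Pi_Xp$ is independent and Gaussian, with covariance at most $I$ and mean of norm at most $2\|\Pi_Vu\|$.

**(K3)** For $D\ge0$,
$$\mathcal K_u\{\|\Pi_Xp\|\le D\}\le\rho^{-K}\exp\big(\tfrac12D^2-\tfrac12\max(\|\Pi_Vu\|-D,0)^2\big).$$

**Lemma 4.4.** *On the set $\mathcal T=\{\|P^TP-nI\|\le n^{0.6},\ \|\Pi_ZP\|\le n^{0.1}\}$, the law $\mathbb P_k$ is within a factor 2 of*

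$$J(L)\ \mathbb Q(d\tau,du)\prod_{i=l}^{l+k-1}\mathcal K_{u_i}(dp_i)\ \mathcal U_P(dL), \tag{4.1}$$

*where $u=(u_l,\dots,u_{l+k-1})$.*

*Proof.* Suppose first that $P$ is standard Gaussian and independent of $u$ and the revealed variables. Then $(\tau,u,L)$ has law $\mathbb Q$. Apply (T5) to $Y\subset\mathbb R^n$, then Lemma 4.1, and then (T5) to $Z\subset S^\perp$. Given $\tau$, the pair $(P,L)$ has law $J(L)\,\nu(dP)\,\mathcal U_P(dL)$. Here $\nu$ is the probability measure on $(S^\perp)^k$ with density proportional to

$$\varphi_1(P)\,\frac{\operatorname{vol}(\Pi_{Y^\perp}P)^{n-N}}{\operatorname{vol}(\Pi_EP)^{n-N-\dim S}}=\varphi_1(P)\det(I+\Gamma_E^{-1}\Gamma_X)^{(n-N)/2}\det(\Gamma_E)^{\dim S/2},$$

where $\Gamma_E=P^T\Pi_EP$ and $\Gamma_X=P^T\Pi_XP$.

On $\mathcal T$ we have $\Gamma_E=nI+O(n^{0.6})$ and $\|\Gamma_X\|\le n^{0.2}$. The density there is a constant multiple of

$$(1+o(1))\,\varphi_1(P)\exp\big(\tfrac{1-\theta}2\operatorname{tr}\Gamma_X\big).$$

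Up to normalization and the factor $1+o(1)$, this is the density of $\mathcal N(0,I+R)^{\otimes k}$.

Both laws give $\mathcal T$ probability $1-o(1)$. For $\nu$, note that $(P^TP,\Pi_YP)$ has the same law as for a standard Gaussian matrix. Also, rotation invariance inside $L\cap Y^\perp$ gives $\mathbb E\|\Pi_XP\|_F^2\le kKn/(N-l)$. Hence the constant is $1+o(1)$.

To obtain $\mathbb P_k$, multiply by $\prod_i\varphi_\rho(p_i-u_i)/\varphi_1(p_i)$. □

For moderate $D$, the event $\mathcal A_{t,l}(D)$ is contained in $\mathcal T$.

### 4.3 An upper bound for the progress of one system

The next lemma concerns an arbitrary weighted least-squares problem. It shows that the later links cannot receive much larger coefficients than Gaussian columns do. The revealed variables are fixed, and $P=(p_l,\dots,p_K)$ has its law from Section 3.1.

**Lemma 4.5.** *For every moderate $M\ge K$, there is a moderate $\ell$ with the following property. Fix a vector $r$ and a matrix $Q\succeq0$ of rank at least $n/2$. Let $G_1$ be an independent $n\times\ell$ standard Gaussian matrix. Except with probability $e^{-M}$, every solution of*
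$$[P,G_1]^TQ(r-P\gamma-G_1z)=0$$
*satisfies $|\gamma_i|\lesssim\|z\|$ for all $i>l$. The implied factor does not depend on $Q$ or $r$.*

*Proof.* Let $\Gamma$ be $P$ with $\phi_l$ subtracted from its first column. Its rows are centered, with diagonal covariance $\Omega\succeq I/2$, and $\Omega_{ii}=1$ for $i>l$. By (T1), there is a moderate integer $M_1\ge M$ such that, for any fixed symmetric $T$,

$$\|\Gamma^TT\Gamma-(\operatorname{tr}T)\Omega\|\le M_1\|T\|_F \tag{4.2}$$

except with probability $e^{-2M}$. Take $\ell=100M_1^2$. Below we use (4.2), (T1) and (T2) a bounded number of times, each with failure probability $O(e^{-2M})$.

Let $V_0$ be spanned by eigenvectors for the $\ell/4$ largest eigenvalues of $Q$, and put $Q'=Q\Pi_{V_0^\perp}$. Let $0<\lambda_\infty\le\lambda_2\le\lambda_1$ be the operator norm, Frobenius norm and trace of $Q'$. Set

$$F_0=\operatorname{span}(r,\phi_l),\qquad r'=r-\gamma_l\phi_l,\qquad w=r'-\Gamma\gamma-G_1z .$$

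Then $Qw=\sigma_0-Q'G_1z$, where

$$\sigma_0=Q\Pi_{V_0}w+Q'(r'-\Gamma\gamma).$$

The two summands of $\sigma_0$ are orthogonal.

*Step 1.* The vector $\sigma_0$ lies in $V_0+Q'(F_0+\operatorname{range}\Gamma)$. This subspace is independent of $G_1$ and has dimension at most $\ell/2$. By (T2) and $G_1^TQw=0$,

$$\|\sigma_0\|\le\|G_1^T\sigma_0\|=\|G_1^TQ'G_1z\|\lesssim\lambda_1\|z\|. \tag{4.3}$$

*Step 2.* Apply (4.2) to the projection $\Pi$ onto $V_0\cap F_0^\perp$, whose rank is at least $\ell/4-2$. It gives

$$\|\gamma\|\le\|\Pi\Gamma\gamma\|\le\|\Pi_{V_0}w\|+\|\Pi G_1z\| .$$

We have $\lambda_\infty\|\Pi_{V_0}w\|\le\|\sigma_0\|$ and $\|\Pi G_1\|\lesssim1$. Hence $\lambda_\infty\|\gamma\|\lesssim\lambda_1\|z\|$.

*Step 3.* We claim that

$$\lambda_2\|\gamma\|\lesssim\lambda_1\|z\|,\qquad \|Q'r'\|\lesssim\lambda_1\|z\|. \tag{4.4}$$

If $\lambda_2\le8M_1\lambda_\infty$, the first bound follows from Step 2. Otherwise let $\Pi'$ project onto $(Q'F_0)^\perp$, and take $T=Q'\Pi'Q'$. Then $\operatorname{tr}T\ge\lambda_2^2-2\lambda_\infty^2$ and $\|T\|_F\le\lambda_\infty\lambda_2$. By (4.2),

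$$\tfrac12\lambda_2\|\gamma\|\le\|\Pi'Q'\Gamma\gamma\|\le\|\sigma_0\| ,$$

and (4.3) applies. The second bound follows from $\|Q'r'\|\le\|\sigma_0\|+\|Q'\Gamma\gamma\|$ and $\|Q'\Gamma\|\lesssim\lambda_2$.

*Step 4.* For $i>l$, the equation $p_i^TQw=0$ reads

$$p_i^TQ'\Gamma\gamma=p_i^T(Q\Pi_{V_0}w+Q'r')-p_i^TQ'G_1z .$$

The vector in parentheses lies in the fixed subspace $V_0+Q'F_0$. The projection of $p_i$ onto this subspace has moderate norm by (T1). So (4.3) and (4.4) bound the first term by a moderate multiple of $\lambda_1\|z\|$. The Cauchy–Schwarz inequality for $Q'$ gives the same bound for the second term.

By (4.2), the left side differs from $\lambda_1\gamma_i$ by at most $M_1\lambda_2\|\gamma\|$. Using (4.4) and dividing by $\lambda_1$ completes the proof. □

**Theorem 4.6.** *There is a moderate $D$ such that, for $t<K/3$ and $l<K$,*
$$\mathbb P\big(\mathcal A_{t,l}(D_0)\setminus\mathcal A_{t+1,l+1}(D)\big)\le2/n .$$

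*Proof.* Let $\chi$ be the next answer, and put $\tilde p_i=\Pi_Ep_i$. Then

$$X_{t+1}+Y_{l+1}=Z\oplus\operatorname{span}(\tilde p_l,\Pi_E\chi).$$

It suffices to give a moderate bound on the projection of each $\tilde p_i$, $i>l$, onto the second summand. These projections depend only on $(\tau,\Pi_EP,L)$.

We first remove the conditioning. Under $\mathbb P$, given $\tau$ and $P$, the subspace $L$ has density $J/j(P)$ with respect to $\mathcal U_P$. By Lemma 4.2 and Markov's inequality, $J(L)\le e^{3K^3}$ except with probability $1/n$. Restrict $\mathbb P$ to this event and to $\mathcal A_{t,l}(D_0)$.

By Lemma 4.4, (K2) and (K3), the resulting measure for $(\tau,\Pi_EP,L)$ is at most $e^{M_0}$ times the following law, with $M_0$ moderate. Draw $\tau$ from $\mathbb Q$, draw the unrevealed variables afresh, and set

$$L=Z\oplus\operatorname{range}[\Pi_EP,G],$$

where $G$ has independent standard Gaussian columns in $E$. It is enough to prove the bound under this law with failure probability at most $e^{-M_0}/n$. Each estimate below has such a failure probability, with room to spare, once its moderate factor is large enough.

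Write $\Pi_E\chi=\Pi_EP\gamma+Gz$. Let $G_1$ consist of the first $\ell$ columns of $G$, with coefficients $z_1$. Condition on the other columns, and minimize over their span and over $Z$. What remains is a least-squares problem as in Lemma 4.5, so $|\gamma_i|\lesssim\|z_1\|$ for $i>l$. The law of $z$ is rotation invariant in dimension at least $N/2$. Hence

$$|\gamma_i|\lesssim\|z\|/\sqrt n\qquad(i>l). \tag{4.5}$$

By (T1), $\|\tilde p_i\|^2\ge0.4n$ for all $i\ge l$, $\|\tilde p_i\|^2\le2n$ for $i>l$, and $|\tilde p_i^T\tilde p_{i'}|\lesssim\sqrt n$ for $i\ne i'$. Together with (T2) and $K\theta=o(1)$, this shows that the least singular value of $[\Pi_EP,G]$ is at least $\sqrt n/2$.

Given $P$, the vector $z$ depends only on the part of $G$ orthogonal to $\operatorname{span}\Pi_EP$. It is therefore independent of $G^T\tilde p_i$, and $|\tilde p_i^TGz|\lesssim\sqrt n\|z\|$ for $i>l$.

Put $v=\sum_{i>l}\gamma_i\tilde p_i+Gz$, so that $\operatorname{span}(\tilde p_l,\Pi_E\chi)=\operatorname{span}(\tilde p_l,v)$. For all scalars $\eta_1,\eta_2$ and all $i>l$, these estimates and (4.5) give

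$$|\tilde p_i^T(\eta_1\tilde p_l+\eta_2v)|\lesssim\sqrt n\,\big(|\eta_1|+|\eta_2|\,\|z\|\big)\lesssim\|\eta_1\tilde p_l+\eta_2v\| .$$

This is the required bound. □

### 4.4 Restoring the bound $D_0$

Iterating the preceding argument alone would enlarge the exponent of $K$ at every query. The following result prevents this, and keeps the dimension polynomial.

**Theorem 4.7.** *For moderate $D$ and $l\le K-2$,*
$$\mathbb P\big(\mathcal A_{t,l}(D)\setminus\mathcal A_{t,l+2}(D_0)\big)\le1/n .$$

*Proof.* By Lemmas 4.2(b) and 4.4 and by (K3), there is a moderate $D'$ such that, on $\mathcal A_{t,l}(D)$, we have $\|\Pi_Vu_i\|\le D'$ for all $i\ge l$, except with probability $n^{-2}$. Define

$$F(u)=\Lambda(u)\exp\big(-\|\Pi_Vu\|^4/D'^4\big).$$

Then $\log F$ has a moderate upper bound, and $\Lambda(u)\le3F(u)$ when $\|\Pi_Vu\|\le D'$.

Fix $h\ge l+2$, and put $\lambda=K^{-15}$. The main estimate is

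$$\mathbb E_{\mathbb Q}\Big[e^{\lambda\|\Pi_Vu_h\|^2}\prod_{i=l}^KF(u_i)\Big]\le e^{3K^3}. \tag{4.6}$$

Its right side does not depend on $D$.

*Step 1: the first link.* We show that $\mathbb E_{\mathbb Q}F(u_l)\le e^{2K^3}$. Call $u_l$ regular if

$$\|\Pi_Vu_l\|\le n^{0.04},\qquad \|\Pi_Yu_l\|\le n^{0.04},\qquad \big|\|u_l\|^2-(1-\rho)n\big|\le n^{0.55}.$$

For regular $u_l$, (K2) and Lemma 4.2(c), with $k=1$, give $\int_{\mathcal T}j\,d\mathcal K_{u_l}\ge\frac12e^{-K^3}\Lambda(u_l)$. Since $\mathbb P_1$ has total mass 1, Lemma 4.4 bounds the contribution of regular $u_l$ by $4e^{K^3}$.

If the first condition fails, then $F(u_l)\le1$. By (T1), applied to the inner products of $p_0,\dots,p_{l-1},u_l$, the other conditions fail with probability at most $\exp(-n^{0.01})$. Their contribution is $o(1)$.

*Step 2: replacing most rows by Gaussian rows.* Histories excluded in Corollary 4.3 contribute $o(1)$ to (4.6), because the logarithm of the integrand has a moderate upper bound. Fix any other history, and let

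$$\mathcal I=\{r:(\Pi_V)_{rr}>n^{-0.1}\},\qquad |\mathcal I|\le Kn^{0.1}.$$

Under $\mathbb Q$, the rows of $(u_l-\phi_l,u_{l+1},\dots,u_K)$ are independent and centered, with diagonal covariance. Replace the rows outside $\mathcal I$, one at a time, by Gaussian rows with the same covariance.

The integrand in (4.6) is $e^{\Psi(y)}$, where $y=(\Pi_Vu_i)_{i\ge l}$. Here $\Psi$ is a quartic polynomial with moderate coefficients, and $\Psi(y)\le M(1+\|y\|^2)-\|y\|^4/M$ for a moderate $M$. It follows that the first three derivatives of $f=1+e^\Psi$ are everywhere bounded by a moderate multiple of $f$. Inside a ball of moderate radius this follows by differentiation. Outside a sufficiently large such ball, the derivatives are at most 1.

Row $r$ moves $y$ by $(\Pi_V)_{rr}^{1/2}$ times the norm of that row. The first two moments are unchanged by the replacement. So Taylor's formula shows that it multiplies $\mathbb Ef$ by $1+\delta_r$, with $|\delta_r|\lesssim(\Pi_V)_{rr}^{3/2}$. Since

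$$\sum_{r\notin\mathcal I}(\Pi_V)_{rr}^{3/2}\le Kn^{-0.05},$$

all replacements together change $\mathbb Ef$ by a factor at most 2. The same holds for the expectation of $1+F(u_l)$.

*Step 3: the remaining rows.* Condition on the rows in $\mathcal I$. The columns are now independent. For $u=u_i$ with $i>l$, use $F\le\Lambda$.

By (K1), $\mathbb E[\Lambda(u)\mid u_{\mathcal I}]$ is the ratio of the densities of $\mathcal N(0,\Sigma_{\mathcal I\mathcal I})$ and $\mathcal N(0,(1-\rho)I)$ at $u_{\mathcal I}$. We have $\|R_{\mathcal I\mathcal I}\|\le Kn^{-0.2}$ and $\|u_{\mathcal I}\|^2\lesssim n^{0.1}$. So this ratio is at most 2.

For $i=h$ there is an additional factor. It is the conditional mean of $e^{\lambda\|\Pi_Vu\|^2}$ under $\mathcal N(0,\Sigma)$, given $u_{\mathcal I}$. Extend $u_{\mathcal I}$ by zeros. The conditional covariance of $u$ is at most $I/\theta$, and its conditional mean is

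$$(I+(1-\rho)R)(u_{\mathcal I}+\delta),\qquad \|\delta\|\le1 .$$

Since $R$ commutes with $\Pi_V$, the additional factor is at most

$$2^{K+1}\exp\big(4\lambda\theta^{-2}\|\Pi_Vu_{\mathcal I}\|^2\big).$$

Because $h\ge l+2$, the vector $(u_h)_{\mathcal I}$ is independent of $u_l$. Its entries are independent, centered and bounded by $2B$. Also $\lambda\theta^{-2}B^2=o(1)$. Writing $e^{\|y\|^2/2}=\mathbb Ee^{g^Ty}$ and applying Hoeffding's lemma bounds the mean of the last exponential by $2^K$.

Steps 2 and 3 bound the left side of (4.6) by $e^{O(K)}(1+\mathbb E_{\mathbb Q}F(u_l))$. Step 1 now proves (4.6).

*Step 4: conclusion.* By (K2) and Markov's inequality,

$$\mathcal K_u\{\|\Pi_Xp\|>K^{10}\}\le\Lambda(u)\exp\big(K+\lambda\|\Pi_Vu\|^2-\lambda K^{20}/8\big).$$

Use this in (4.1), together with $j\le e^{K^3}$ and (4.6), and sum over $h$. On $\mathcal A_{t,l}(D)$ we obtain $\|\Pi_Xp_h\|\le K^{10}$ for all $h\ge l+2$, except with probability

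$$n^{-2}+\exp(5K^3-K^5/8)\le1/n .$$

An orthonormal basis of $X$ and the vectors $p_i/\sqrt n$, $i\le l+1$, together span $X_t+Y_{l+2}$. On $\mathcal A_{t,l}(D)$, their Gram matrix is $I+o(1)$. Therefore

$$\|\Pi_{X_t+Y_{l+2}}\,p_h\|^2\le2\Big(\|\Pi_Xp_h\|^2+\frac1n\sum_{i\le l+1}(p_i^Tp_h)^2\Big)\le2(K^{20}+K^7)\le D_0^2 .\qquad\square$$

### 4.5 The iteration bound

We now state the main result. In the statements below, $n$ again denotes the number of variables of $(P)$.

**Theorem 4.8.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. For every $0<\varepsilon\le c_0$, there is a dimension $n\le\varepsilon^{-C_0}$ in which every randomized black-box Newton method using at most*
$$c_0\,\varepsilon^{-1/2}$$
*Newton systems fails on some problem satisfying (2.1) with $\xi=1$. On that problem, its output satisfies (2.2) with probability at most $1/10$. In particular, it finds an $\varepsilon$-solution with probability at most $1/10$.*

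*Conversely, under (2.1), $2+20\varepsilon^{-1/2}$ systems suffice deterministically in every dimension.*

*Proof.* The converse is Lemma 2.1.

For the lower bound, let $K$ be the largest multiple of 3 with $\varepsilon\le(3000CK)^{-2}$. Then $K=\Theta(\varepsilon^{-1/2})$, and the problem in Section 3.2 has at most $2K^C$ variables. Choose $c_0$ so small that $K$ is sufficiently large and $c_0\varepsilon^{-1/2}\le K/3-1$.

Fix the random seed. By adding redundant queries, assume that the method makes exactly $K/3-1$ of them. Write the first block of its output as $(e+\chi)/(2CB)$, and add the query $(I,\chi)$. If the output satisfies $Ax=b$, then $\chi\in L$, and so $\chi\in X_{K/3}$.

We have $\mathcal A_{0,0}(D_0)=\mathcal G$. Theorems 4.6 and 4.7 give

$$\mathbb P\big(\mathcal A_{t,3t}(D_0)\setminus\mathcal A_{t+1,3t+3}(D_0)\big)\le3K^{-C}\qquad(0\le t<K/3).$$

Thus $\mathcal A_{K/3,K}(D_0)$ has probability $1-o(1)$. On this event, every $\chi\in X_{K/3}$ satisfies $|p_K^T\chi|\le K^{11}\|\chi\|$.

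By Lemma 3.1, with probability $1-o(1)$ the problem satisfies (2.1), and success requires $p_K^T\chi\ge K^{C/2-2}\|\chi\|>0$. These inequalities are incompatible for $C>26$.

All error bounds are uniform in the seed. Average over the seed, and condition on (2.1). Some problem satisfying (2.1) then has success probability $o(1)\le1/10$. □

**Corollary 4.9.** *There is an absolute $\delta>0$ such that, for all large $n$, the following holds. A randomized black-box Newton method that finds an $n^{-2}$-solution with probability at least $1/2$, on every $n$-variable problem satisfying (2.1), needs at least $n^\delta$ Newton systems in the worst case.*

*Proof.* Apply Theorem 4.8 with accuracy $n^{-1/C_0}$. Add variables fixed to zero by equality constraints until there are $n$ variables. Newton systems for the enlarged problem reduce to those for the original one. An $n^{-2}$-solution of the enlarged problem gives a point satisfying (2.2) for the original one. So any $\delta<1/(2C_0)$ works. □

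**Remark 4.10.** The lower bounds remain valid, up to constants, if the method also receives $b$ and $\Delta y$, and may multiply vectors by $A$ or $A^T$ at the cost of one system each. Take the rows of $A$ to be a uniformly random orthonormal basis of $(\iota L)^\perp$, and sample this basis only as needed. A product with $A$ requires one projection onto $(\iota L)^\perp$. A product with $A^T$ requires one new random direction in that space, obtained by projecting a Gaussian vector. Finally, $\Delta y=-A\Delta s$. A black-box method can therefore simulate all these operations.

## 5 Conclusions

Under the bound (2.1), the number of Newton systems that a randomized black-box method needs for an $\varepsilon$-solution is $\Theta(\varepsilon^{-1/2})$ in the worst case over all dimensions. The lower bound already holds in dimension polynomial in $1/\varepsilon$. Within this model, no search direction, barrier, update rule or randomization gives a worst-case bound of the form $n^{o(1)}\varepsilon^{-\alpha}$ with $\alpha<1/2$.

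Two questions remain. The exponent $\delta$ from our proof is small, and its best value is not determined here. Also, we charge for every right-hand side, and do not treat rounds of many simultaneous systems.
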